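# A Short Proof of the Word/Letter Rank Correlation, with Corrected Reset Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ω-regular language gives every infinite word a *natural rank*, which is even exactly when the word is in the language. To measure robustness, Fisman and Sudit also rank the individual letters of a word. Their central theorem says that the rank of a word is the least letter rank that occurs infinitely often. With the definitions as printed the theorem is false: we give a counterexample over three letters. The fault lies in the definition of reset points. After correcting that one definition, we prove the same statement for all ω-regular languages and all infinite words. The proof consists of one lemma on injections and a counting argument, and the only result it imports is Ramsey's theorem. It also gives a deterministic parity automaton whose state ranks are the corrected letter ranks. For the uncorrected ranks we prove one inequality in general, and equality for languages with at most two non-negative ranks.

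## 1 Introduction

Suppose a specification asks for infinitely many $a$'s. Both $(ab)^\omega$ and $(ab^{99})^\omega$ satisfy it, but the first makes progress far more often. To say this for an arbitrary ω-regular language $L$, one has to decide what each letter of a word contributes. Fisman and Sudit [7] do so by giving each letter a rank. From these ranks they derive a robustness value, intended to refine the five-valued semantics of Tabuada and Neider [11], which they later use in runtime consultants [8]. The letter ranks are tied to $L$ by their correlation theorem [7, Thm. 5.7]:

> The natural rank of $w$ is the least rank taken by infinitely many letters of $w$.

This paper gives a short proof of that theorem, after a correction without which it does not hold.

**Notions of rank.** Wagner [12] classified ω-regular languages by alternating chains of loops, and Carton and Perrin [3] described such chains in finite semigroups. Ehlers and Schewe [5] ranked single infinite words by what happens when loops are injected into them. Bohn and Löding [1] ranked finite infixes and combined these ranks into the precise parity automaton. Further canonical models appear in [4, 6]. The idea of ranking a letter by the suffixes whose rank it lowers is due to Fisman and Sudit, and we keep it.

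**The needed correction.** In [7] a letter is judged only by suffixes that start at or after the last *reset point*. A reset can discard a suffix that is needed later.

**Example 1.1 (A lost pattern).** Let $L$ require that if $c$ occurs infinitely often, then so do both $a$ and $b$. The word $(acbc)^\omega$ is in $L$ and has rank $0$. Each $c$ causes a reset, so an $a$ and a $b$ are never seen together. The letter ranks of [7] are $2,1,2,1,\dots$, and their least recurring value is $1$.

The computation is in Proposition 3.6. Our correction lets every suffix take part: a letter receives the least rank to which it lowers any suffix, and never more than its own rank as a one-letter infix. This amounts to changing only the definition of reset points (Claim 4.2). It reproduces the letter ranks in both tables of [7] (Example B.1).

**The proof.** Let $d$ be the rank of $w$. Ramsey's theorem cuts a tail of $w$ into equivalent idempotent blocks. One lemma shows that every run of consecutive blocks has infix rank $d$. Then each block contains a letter of rank at most $d$. On the other hand, an infix of rank below $d$ must start before the first block. There are finitely many such starting points, and the rank measured from each can fall only finitely often.

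The argument in [7], the only earlier one we know of, rests on three auxiliary claims (Claims 5.4, A.1 and A.2) and follows reset points through injections. Ours uses neither dominant suffixes nor reset points, and its one induction does not involve letter ranks. The factorization is Büchi's classical tool [2, 9]. For lasso words, the idea that idempotent periods are the ones whose ranks can be trusted appears in [1, 6]. We derive the form we need, for all words, directly from the definition of rank.

The main proof is in Section 4. Proofs of side results and further examples are in the appendix.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$ and an ω-regular language $L\subseteq\Sigma^\omega$. Positions start at $1$. We write $w[j..k]$ for the infix from position $j$ to position $k$, which is empty if $k=j-1$. We put $w[..k]=w[1..k]$ and $w[..j)=w[1..j-1]$. The notation $\infty x$ means that $x$ occurs infinitely often. Two infinite words *agree* if both are in $L$ or neither is.

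For finite words, $x\sim y$ means that $xw$ and $yw$ agree for every $w\in\Sigma^\omega$. This is a right congruence. A finite word is *good* if all its infinite extensions are in $L$, *bad* if none is, and *decided* if it is good or bad. These properties respect $\sim$ and pass to extensions.

A deterministic parity automaton (DPA) has ranks on its states. It accepts when the least rank seen infinitely often is even. Fix a DPA for $L$. Write $x\approx y$ if, from every state, $x$ and $y$ lead to the same state and the least rank entered on the way is the same. The empty word is alone in its class. The relation $\approx$ is a two-sided congruence of finite index, and it refines $\sim$.

We use three terms.

- A pair $(u,v)\in\Sigma^*\times\Sigma^+$ is *linked* if $uv\sim u$ and $vv\approx v$.
- A linked pair $(u,v)$ is a *type* of $w$ if $w=u_0v_1v_2\cdots$ with $u_0\sim u$ and all $v_i\approx v$. The words $v_i$ are the *blocks*. Merging consecutive blocks gives another such factorization.
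- Two infinite words *match* if they factor as $x_0x_1x_2\cdots$ and $y_0y_1y_2\cdots$, where $x_0\sim y_0$ and $x_i\approx y_i\neq\varepsilon$ for all $i\ge1$.

**Claim 2.1 (Standard, see [2, 9]).** *Matching words agree and have a common type. In particular, every infinite word has a type.*

*Proof.* Replacing $x_0$ by $y_0$ preserves membership by the definition of $\sim$. Replacing all other $x_i$ by $y_i$ preserves the least recurring rank of the run.

Color each pair $1\le m<n$ by the $\approx$-class of $x_m\cdots x_{n-1}$. Ramsey's theorem [10] says that every finite coloring of the pairs from an infinite set is constant on the pairs from some infinite subset. Let $n_0<n_1<\cdots$ be such a subset, and put $u=x_0\cdots x_{n_1-1}$ and $v=x_{n_0}\cdots x_{n_1-1}$. Then $vv\approx v$, and $uv\approx u$ because $u$ ends in $v$. Cutting both words before the factors numbered $n_1,n_2,\dots$ shows that both have type $(u,v)$. ∎

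## 3 Towards the definition of letter ranks

### Ranks of words and infixes (background)

The next two definitions are those of [7, Defs. 4.1 and 4.3]. Let $I$ be an infinite set of positions of $w$. The set $\mathit{inj}_I(w)$ consists of the words obtained by inserting, after each position $i\in I$, some $z_i\in\Sigma^*$ with $w[..i]\,z_i\sim w[..i]$.

**Definition 3.1 (Word rank [5, 7]).** The rank $\Omega^{\mathrm{word}}(w)$ is $-2$ if $w$ has a good prefix, and $-1$ if it has a bad prefix. Otherwise it is defined inductively as the least $d\ge0$ such that

1. $d$ is even iff $w\in L$, and
2. for some infinite $I$, every word in $\mathit{inj}_I(w)$ has rank below $d$ or agrees with $w$.

Such an $I$ is a *witness* for $w$.

The separate clauses for ranks $0$ and $1$ in [7] are instances of this rule. Every word receives a rank, and only finitely many ranks occur [5]. For completeness, Claim A.1 proves this from Claim 2.1.

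**Definition 3.2 (Infix rank [1, 7]).** For $u,v\in\Sigma^*$ let
$$L_{u.v}=\{u(vz)^\omega \mid vz\neq\varepsilon,\ uvz\sim u\}.$$
The rank $\Omega^{\mathrm{infix}}(u,v)$ is $-2$ if $uv$ is good, and $-1$ if $uv$ is bad. Otherwise it is the largest rank of a word in $L_{u.v}$, or $\infty$ if this set is empty.

When $w$ is understood, we write
$$R(j,k)=\Omega^{\mathrm{infix}}(w[..j),\,w[j..k]).$$
We need the monotonicity observed in [1], stated so as to allow for the value $\infty$.

**Claim 3.3 (Monotonicity).** *Let $i\le j\le k\le l$, and let $w[..l]$ be undecided. If $R(i,l)<\infty$, then $0\le R(i,l)\le R(j,k)<\infty$.*

*Proof.* Write $u=w[..i)$ and $w[i..l]=xvy$, where $x=w[i..j-1]$ and $v=w[j..k]$. We have $u(xvyz)^\omega=ux(vyzx)^\omega$, and $uxvyz\sim u$ implies $uxvyzx\sim ux$. Hence $\emptyset\ne L_{u.xvy}\subseteq L_{ux.v}$. The words of $L_{u.xvy}$ have arbitrarily long prefixes equivalent to the undecided word $u$, so their ranks are non-negative. ∎

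### Why resets lose information

We recall the letter ranks of [7, Defs. 5.1–5.3 and 5.6]. They play no part in the proof of Theorem 4.3.

**Definition 3.4 (Dominant index [7]).** Position $k$ is *influential* wrt $i<k$ if some $j\in[i..k]$ satisfies
$$R(i,k)=R(j,k)<R(j,k-1).$$
In this case $\mathrm{dom}(i,k)$ is the largest $j\in[i..k]$ with $R(j,k)=R(i,k)$.

Otherwise, let $l\in[i..k]$ be least with $R(l,k)=R(k,k)$. Then $\mathrm{dom}(i,k)$ is the largest $j\in[l..k]$ such that
$$\Omega^{\mathrm{infix}}(w[..j),w[j..k]\,y)=\Omega^{\mathrm{infix}}(w[..l),w[l..k]\,y)\quad\text{for all }y\in\Sigma^*.$$

**Definition 3.5 (Uncorrected letter ranks [7]).** The *reset points* are $r(1)=1$ and $r(k)=\mathrm{dom}(r(k-1),k)$ for $k>1$. The uncorrected rank of letter $k$ is $n_k=R(r(k),k)$.

**Proposition 3.6 (Counterexample).** *Let $L=\infty c\to(\infty a\wedge\infty b)$ over $\{a,b,c\}$, and let $w=(acbc)^\omega$. Then $\Omega^{\mathrm{word}}(w)=0$, whereas $n_1,n_2,\ldots=2,1,2,1,\dots$*

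*Proof.* All finite words are $\sim$-equivalent and undecided, so any word may be injected.

A word satisfying $\infty a\wedge\infty b$ still does so after injections, and has rank $0$. A word outside $L$ satisfies $\infty c$, so each of its injections is outside $L$ or has rank $0$. It therefore has rank $1$. Every remaining word is in $L$, but leaves $L$ when $c$ is injected at any infinite set of positions. It has rank $2$. Consequently
$$\Omega^{\mathrm{infix}}(u,v)=\begin{cases}0&\text{if $v$ contains both $a$ and $b$,}\\ 1&\text{if $v$ contains $c$ but not both $a$ and $b$,}\\ 2&\text{otherwise.}\end{cases}$$

We show by induction that $r(k)=k$. Assume $r(k-1)=k-1$.

- If $w[k-1..k]$ is $ac$ or $bc$, then $R(k-1,k)=R(k,k)=1<2=R(k,k-1)$. So $k$ is influential wrt $k-1$, and $r(k)=k$.
- If it is $ca$ or $cb$, then $R(k-1,k)=R(k-1,k-1)=1$ and $R(k,k)=R(k,k-1)=2$. So $k$ is not influential wrt $k-1$. Here $l=k$, and again $r(k)=k$.

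Thus $n_k=R(k,k)$, which alternates between $2$ and $1$. ∎

This refutes [7, Thm. 5.7] as printed. It also refutes [7, Thm. 6.6], which asserts a DPA for $L$ with state ranks $n_k$: that DPA would reject $w$.

The error can be traced to [7, Claim 5.4], which asserts that
$$\mathrm{dom}(i,k)=r(k)\qquad\text{for all }k>1\text{ and }i\le r(k-1).\tag{$\dagger$}$$
In the example, $\mathrm{dom}(1,3)=1$ while $r(3)=3$. Using $\mathrm{dom}(1,k)$ in place of $r(k)$ does not repair the theorem either (Example B.2).

## 4 Defining letter ranks and proving the correlation

### 4.1 The corrected definition

**Definition 4.1 (Letter rank).** A position $j\le k$ is *active at $k$* if $j=k$ or $R(j,k)<R(j,k-1)$. The rank of the $k$-th letter of $w$ is
$$\Omega^{\mathrm{letter}}(w,k)=\min\{R(j,k)\mid j\text{ is active at }k\}.$$

This rank depends only on $L$ and $w[..k]$. In Example 1.1 it gives $2,1,0,1,0,1,\dots$, as it should. The next claim, proved in the appendix, shows that the only change to Definition 3.5 is the point from which the dominant index is computed.

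**Claim 4.2 (Corrected reset points).** *Let $i_k$ be the least index wrt which $k$ is influential, and let $i_k=1$ if there is none. Then $\Omega^{\mathrm{letter}}(w,k)=R(\mathrm{dom}(i_k,k),k)$.*

Letter ranks range over a finite set, so their least recurring value is their limit inferior.

**Theorem 4.3 (Word/letter correlation).** *For every ω-regular $L$ and every $w\in\Sigma^\omega$, the letter ranks of Definition 4.1 satisfy*
$$\Omega^{\mathrm{word}}(w)=\liminf_{k\to\infty}\ \Omega^{\mathrm{letter}}(w,k).$$

### 4.2 The proof

For a linked pair $(u,v)$, consider the words obtained by padding the blocks with loops:
$$P(u,v)=\{u_0\,v_1z_1\,v_2z_2\cdots\mid u_0\sim u,\ \ v_i\approx v,\ \ uz_i\sim u\}.$$
The $z_i$ may be empty, so $P(u,v)$ contains all words of type $(u,v)$.

**Lemma 4.4 (Padding).** *Let $w$ have type $(u,v)$ and rank $d$. Then every word in $P(u,v)$ has rank at most $d$. Consequently, all words of type $(u,v)$ have rank $d$, and $\Omega^{\mathrm{infix}}(u,v)=d$.*

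*Proof.* Every word in $P(u,v)$ has arbitrarily long prefixes equivalent to $u$. If $u$ is decided, all the ranks in the statement are the same negative number. So assume $u$ is undecided, in which case no word of $P(u,v)$ has a decided prefix. We use induction on $d$, for all linked pairs at once.

Write $w=u_0v_1v_2\cdots$ and take a witness $I$. After merging blocks, we can write each block as $v_i=a_ib_i$, where $a_i$ is non-empty and ends at a position of $I$.

Let $x=u_0'\,v_1'z_1\,v_2'z_2\cdots\in P(u,v)$. Inject $b_iz_ia_i$ into $w$ after $a_i$, and inject $\varepsilon$ at the other positions of $I$. This is allowed, because the prefix ending with $a_i$ is equivalent to $ua_i$, and $ua_i\,b_iz_ia_i=uv_iz_ia_i\sim ua_i$. The injection turns $v_i$ into $v_iz_iv_i$, so it produces
$$\hat x=u_0\,(v_1z_1)\,(v_1v_2z_2)\,(v_2v_3z_3)\cdots\ \in\ \mathit{inj}_I(w).$$

Since $vv\approx v$, the words $\hat x$ and $x$ match. By Claim 2.1 they agree and have a common type. If $\hat x$ agrees with $w$, then so does $x$. Otherwise $\hat x$ has rank below $d$, and by the induction hypothesis for the common type, so does $x$. We have shown:

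$$\text{every word in }P(u,v)\text{ has rank below }d\text{ or agrees with }w.\tag{$*$}$$

Suppose now that $x$ agrees with $w$, so that $d$ has the right parity for $x$. Injections into $x$ at the ends of the factors $v_i'z_i$ stay within $P(u,v)$. By $(*)$, these positions satisfy condition 2 of Definition 3.1 for $x$ and $d$. Hence $x$ has rank at most $d$, which proves the first assertion.

Exchanging the roles of $w$ and another word of type $(u,v)$ shows that their ranks are equal. Finally, $L_{u.v}\subseteq P(u,v)$, and $L_{u.v}$ contains the word $uv^\omega$ of type $(u,v)$. So the largest rank in $L_{u.v}$ is $d$. ∎

*Proof of Theorem 4.3.* Let $d=\Omega^{\mathrm{word}}(w)$. If $w$ has a decided prefix, then $R(j,k)=d$ for all large $k$ and all $j\le k$, and we are done.

Otherwise factor $w=u_0v_1v_2\cdots$ according to one of its types. For $1\le m\le n$, the pair $(u_0v_1\cdots v_{m-1},\ v_m\cdots v_n)$ is again a type of $w$. By Lemma 4.4, *every run of consecutive blocks has infix rank $d$.*

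*Infinitely many letters have rank at most $d$.* Let $j$ be the first position of a block, and let $k\ge j$ be least with $R(j,k)\le d$. Such a $k$ exists within the block. By minimality, $j$ is active at $k$. Hence $\Omega^{\mathrm{letter}}(w,k)\le d$.

*Finitely many letters have rank below $d$.* If $|u_0|<j\le k$, then $w[j..k]$ lies within a run of blocks, so $R(j,k)\ge d$ by Claim 3.3. A letter of rank below $d$ therefore needs an active position $j\le|u_0|$. For each such $j$, Claim 3.3 shows that the finite terms of $R(j,j),R(j,j+1),\dots$ form an initial segment, and that this segment is a non-increasing sequence of natural numbers. So each of these finitely many positions is active only finitely often. ∎

### 4.3 What holds for the uncorrected ranks

The same block structure shows that part of the printed theorem survives. The proof is in the appendix.

**Proposition 4.5.** *For every ω-regular $L$ and every $w\in\Sigma^\omega$, the ranks of Definition 3.5 satisfy $\liminf_k n_k\ge\Omega^{\mathrm{word}}(w)$. Equality holds in each of the following cases:*

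1. *the identity $(\dagger)$ holds for $w$;*
2. *at most two non-negative word ranks occur for $L$.*

Thus the printed theorem is true for every word on which the claim $(\dagger)$ underlying its proof is true. Also, no counterexample has fewer non-negative ranks than that of Proposition 3.6.

## 5 Computing letter ranks

The correlation is used in [7] to obtain a DPA that displays the letter ranks. For the corrected ranks a subset construction suffices, and it applies to all infinite words.

**Theorem 5.1 (A DPA for the letter ranks).** *Every ω-regular $L$ is accepted by a DPA, with ranks in a finite subset of $\{-2,-1,0,\dots\}\cup\{\infty\}$, whose state after reading $w[..k]$ has the rank $\Omega^{\mathrm{letter}}(w,k)$ of Definition 4.1, for all $w\in\Sigma^\omega$ and $k\ge1$.*

*Proof.* First, $\Omega^{\mathrm{infix}}(u,v)$ depends only on the $\approx$-classes $[u]$ and $[v]$. Indeed, let $u\approx u'$ and $v\approx v'$. Then $uv\sim u'v'$, and the same words $z$ are admitted in $L_{u.v}$ and $L_{u'.v'}$. The words $u(vz)^\omega$ and $u'(v'z)^\omega$ match, so they have equal ranks by Claim 2.1 and Lemma 4.4.

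For a finite word $x$, let
$$S(x)=\{([u],[v])\mid x=uv,\ v\ne\varepsilon\}.$$
Let $\lambda(x)$ be the rank of the last letter of $x$, with $\lambda(\varepsilon)=\Omega^{\mathrm{infix}}(\varepsilon,\varepsilon)$. The state reached on $x$ is the triple $([x],S(x),\lambda(x))$, and its rank is $\lambda(x)$. There are finitely many such triples.

The triple of $x$ and a letter $\sigma$ determine the triple of $x\sigma$. We have
$$S(x\sigma)=\{([x],[\sigma])\}\cup\{([u],[v\sigma])\mid([u],[v])\in S(x)\}.$$
Moreover, $\lambda(x\sigma)$ is the minimum of $\Omega^{\mathrm{infix}}(x,\sigma)$ and those values $\Omega^{\mathrm{infix}}(u,v\sigma)$, for $([u],[v])\in S(x)$, that are smaller than $\Omega^{\mathrm{infix}}(u,v)$.

By Theorem 4.3, the least recurring rank of the run on $w$ is $\Omega^{\mathrm{word}}(w)$, which is even iff $w\in L$. ∎

Minimizing this automaton as a Moore machine gives a DPA that depends only on $L$. It is the counterpart of the vigor DPA of [7].

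## 6 Conclusions

The word/letter correlation fails for the reset points of [7], because they can discard a suffix that matters later. When all suffixes are considered, it holds for every ω-regular language and every infinite word, and it follows from one lemma on padding idempotent blocks.

We have treated the correlation and the automaton for letter ranks. We have not re-established the later statements of [7] about colors, robustness values and construction time. These would need to be checked for the corrected ranks.

## A Omitted proofs

**Claim A.1 (Ranks exist and are bounded).** *Let $s(v)$ be the number of $\approx$-classes that meet $v\Sigma^*$. Every word of type $(u,v)$ has a rank, and this rank is at most $2s(v)$.*

*Proof.* We use induction on $s(v)$. Let $w=u_0v_1v_2\cdots$ have type $(u,v)$. We may assume that $w$ has no decided prefix. Let $I$ be the set of ends of blocks, and let $w'=u_0(v_1z_1)(v_2z_2)\cdots\in\mathit{inj}_I(w)$.

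The proof of Claim 2.1, applied to this factorization, gives a type $(u',v')$ of $w'$ with $u'\sim u$ and $v'\approx vy$ for some $y$. Every class that meets $v'\Sigma^*$ therefore meets $v\Sigma^*$.

If $s(v')<s(v)$, then $w'$ has rank at most $2s(v)-2$ by induction. Otherwise the two sets of classes are equal, so $v\approx v'y'$ for some $y'$. Idempotence then gives $vv'\approx v'$ and $v'v\approx v$. The word $u(v'v)^\omega=uv'(vv')^\omega$ thus matches both $w$ and $w'$, so $w$ and $w'$ agree.

Hence $I$ satisfies Definition 3.1 for whichever of $2s(v)-1$ and $2s(v)$ has the right parity. ∎

*Proof of Claim 4.2.* If $j<k$ is active at $k$, then $k$ is influential wrt $j$. So if $k$ is influential wrt no index, only $k$ is active, and both sides equal $R(k,k)$.

Otherwise the right side is $R(i_k,k)$. By Definition 3.4, this value is finite and equals $R(j,k)$ for some active $j$. Every active $j'$ satisfies $j'\ge i_k$, so $R(j',k)\ge R(i_k,k)$. This follows from Claim 3.3 if $w[..k]$ is undecided, and is an equality otherwise. ∎

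*Proof of Proposition 4.5.* If $k$ is influential wrt $r(k-1)$, then $n_k=R(r(k-1),k)$. This value is finite and equals $R(j,k)$ for an active $j$. In all other cases $n_k=R(k,k)$. So $n_k\ge\Omega^{\mathrm{letter}}(w,k)$, and Theorem 4.3 gives the inequality.

Equality is immediate if $w$ has a decided prefix. Otherwise take $d$ and $w=u_0v_1v_2\cdots$ as in the proof of Theorem 4.3. By Claim 3.3,
$$d\le R(j,k)<\infty\qquad\text{whenever }|u_0|<j\le k.\tag{1}$$
In particular, $n_k$ is finite for $k>|u_0|$.

Suppose, for a contradiction, that $n_k>d$ for all $k\ge K$, where $K>|u_0|$. By Claim 3.3, no interval $[r(k)..k]$ with $k\ge K$ contains a whole block. The non-decreasing sequence $r(k)$ is therefore unbounded, and we may increase $K$ so that $r(K)>|u_0|$.

*Case 1.* Let $j>K$ start a block, and let $k\ge j$ be least with $R(j,k)=d$. Since $R(k,k)\ge n_k>d$, we have $j<k$, and $R(j,k-1)>d$ by (1). Put $i=\min(j,r(k-1))$, so that $i>|u_0|$. By (1) and Claim 3.3, $R(i,k)=d$. Hence $k$ is influential wrt $i$. Now $(\dagger)$ gives $n_k=R(\mathrm{dom}(i,k),k)=d$, a contradiction.

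*Case 2.* Finite infix ranks along $w$ are non-negative word ranks. So they take just two values $d<e$, and $n_k=e$ for all $k\ge K$.

Let $k>K$ and $i=r(k-1)$, so that $R(i,k-1)=e$. If $R(i,k)=d$, then $k$ is influential wrt $i$ and $n_k=d$, which is excluded. So $R(i,k)=e$, and by Claim 3.3, $R(j,k)=e$ for all $j\in[i..k]$.

Each $R(j,k-1)$ with $j\in[i..k]$ is finite, because $L_{x.y\sigma}\subseteq L_{x.y}$ for all $x,y,\sigma$. It is therefore at most $e$. Thus $k$ is not influential wrt $i$, and $l=i$ in Definition 3.4. That definition now gives $R(r(k),m)=R(r(k-1),m)$ for all $m\ge k$.

Chaining these equalities yields $R(r(K),m)=n_m=e$ for all $m\ge K$. For large $m$, the interval $[r(K)..m]$ contains a block, so $R(r(K),m)\le d$. This is a contradiction. ∎

## B Additional examples

**Example B.1 (The tables of [7]).** Let $L=\infty a\wedge(\infty aa\to\infty aaa)$ over $\{a,b\}$. A word has rank $3-t$, where $t\le3$ is largest such that $a^t$ occurs infinitely often. This follows by downward induction on $t$. Injecting only after disjoint occurrences of $a^t$ cannot decrease $t$. For $t<3$, injecting $ba^{t+1}b$ at any infinite set of positions raises $t$ by one and reverses membership.

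An infix therefore has rank $3-t$, where $t\le3$ is largest such that it contains $a^t$. By Definition 4.1, letter $k$ has rank $3-t$, where $t\le3$ is largest such that $w[..k]$ ends in $a^t$. On $abbaaaaab$ this gives
$$2,3,3,2,1,0,0,0,3.$$

For $L=\infty ab$ over $\{a,b\}$, an infix has rank $0$ if it contains both letters, and rank $1$ otherwise. So a letter has rank $0$ if it differs from the preceding letter, and rank $1$ otherwise. On $bbaababbb$ this gives
$$1,1,0,1,0,0,0,1,1.$$
Both sequences are those tabulated in [7, Ex. B.7].

**Example B.2 (Starting from the first position).** In view of $(\dagger)$, one might try ranking letter $k$ by $R(\mathrm{dom}(1,k),k)$. Take the first language of Example B.1 and $w=aaab(aab)^\omega$, which has rank $1$.

For $k\ge4$ we have $R(1,k-1)=R(1,k)=0$, and $R(j,k)>0$ for all $j>1$. So $k$ is not influential wrt $1$, and it receives the rank $R(k,k)\in\{2,3\}$. The least recurring value is $2$, and the correlation fails again. Definition 4.1 gives the ranks $2,1,3$ on each copy of $aab$, with the correct minimum $1$.
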